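\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Sellers}{\mathcal S}
\newcommand{\Buyers}{\mathcal B}
\newcommand{\Qualities}{\mathcal Q}
\newcommand{\Bundles}{\mathbb Z_+^{\Qualities}}
\newcommand{\E}{\mathbb E}

\title{\bf\Large Routing tallies: minimal information\\
for efficient trade without clearing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long a public announcement must be to replace a
clearing rule. There are $N$ indivisible goods whose qualities are displayed.
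A source that observes every buyer's type makes one announcement, and each
buyer then chooses her sellers alone. If types are independent, eleven bits per
good produce an exactly efficient allocation with probability above $1-2^{-N}$.
This holds for any number of buyers, any finite set of types, and any
quasilinear valuations over bundles. Correlation raises the requirement per
good at most logarithmically, and this rate is attained. Without a prior, the
worst-case requirement is $N\log_2\log_2L+O(N)$ bits when there are $N$
qualities, $2N$ buyers, and $L$ buyer types, with $N^2\le L\le 2^N$. Announcing
supporting prices in such markets can take order $N\log L$ bits. The
announcements can be supported as an ex post equilibrium. No limit is placed on
computation.
\end{abstract}

\section{Introduction}

A buyer who chooses a seller rarely knows where the other buyers are going. Two
of them may arrive at one seller while a suitable good stays unsold. A flexible
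buyer may take the only good that another buyer can use. Clearing houses avoid
these losses by collecting applications and returning individual assignments. A
market without one has to rely on what can be said to everybody at once.

\citet{Vaccari2026} shows that very little has to be said to solve the
incentive problem. With $K$ seller qualities and $L$ buyer types, a certified
statistic with $\max\{K,L\}$ values exposes any one agent's misreport. He also
shows that coordination is a separate problem: even the full list of type
counts may fail to send buyers to the right sellers. This leaves open how much
public information would succeed.

This paper answers that question. A source observes the type of each buyer and
makes one announcement, which I call a routing tally. Each buyer combines it
with her own identity and type, and with the qualities that the $N$ sellers
display, and decides which sellers to approach. The goal is an exactly
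efficient allocation in which no seller is approached twice. With $M$ buyers,
the source could name the recipient of every good, at a cost of about $\log M$
bits per good.\footnote{All logarithms are to base two.} It could also publish
every type, at a cost of $\log L$ bits per buyer.

The first result is that neither cost is necessary when types are independent.
Eleven bits per good suffice, except on an event of probability below $2^{-N}$.
The bound involves neither $M$ nor $L$. Buyers may have different type
distributions and arbitrary valuations over bundles, so competitive prices need
not exist. The failure probability can be lowered to $2^{-tN}$ with about
$\log t$ further bits per good.

The argument has two steps. Suppose first that a buyer is shown the types and
efficient bundles of a random panel of other buyers. In an efficient
allocation, every group divides its own goods efficiently. The bundles of a
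whole group are therefore determined by its types and its total consumption.
That total has a short description, so the average member's bundle must be easy
to predict from those of the other members. A buyer outside a random panel is
statistically like a member, and she can predict her bundle too. Publishing a
real panel would be expensive, however. The second step replaces it with a
fictitious panel from a list drawn in advance. Under independence, the list
need not be very long before it contains a panel that serves as well as the
real one.

The same argument measures the cost of correlation. Suppose that there are as
many qualities as goods, and that the total correlation of buyers' types is at
most $t$ bits per good. Then an announcement with entropy $\log t+O(1)$ per
good always produces efficient trade, for $1\le t\le N$. If $M\ge N$, some
unit-demand markets need that much. Without any prior, the worst-case
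requirement is
\[
        \log\log L+O(1)\quad\text{bits per good},
\]
provided that $N\le M=O(N)$ and $N^2\le L\le 2^N$. By comparison, an
announcement from which supporting prices can be calculated may need order
$\log L$ bits per good once $M\ge2N$. In this range, doubling the number of
bits that describe a buyer adds about one bit per good to the leading term of
the routing requirement, while it multiplies the price requirement.

Following the announcement can be made an ex post equilibrium with no reports
from buyers. Two features limit the results. The source uses identity-linked
records, which Vaccari's example shows to be unavoidable. The public rule that
interprets the announcement is shown to exist, but it may be very costly to
store and compute.

\subsection{Related literature}

The starting point is \citet{Vaccari2026}. His Proposition~3 shows that an
anonymous census cannot always coordinate one-shot buyer choice, and his
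Appendix~B.8 obtains decentralized efficiency under strict sorting conditions.
He proposes two measures of disclosure, the number of announcements and their
entropy. The present paper uses both and imposes no sorting condition. It also
gives the worst-case information needed to calculate supporting prices, which
his Section~3.3 does not characterize. Losses from uncoordinated choice are
familiar from directed search \citep{BSW2001}.

The closest work is that of \citet{CLRRW2016}, who define the coordination
complexity of a problem as the length of a broadcast by a fully informed party.
A routing tally is a protocol in their sense; a related model appears in
\citet{DPS2002}. Cummings et al.\ show that approximating a maximum matching
requires order $K$ bits in the worst case. They obtain nearly optimal
many-to-one matchings with $O(K\log M)$ bits by announcing the prices of a
regularized convex program. Their bound is smaller than those below in thick
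markets, where they pool identical goods and tolerate a small loss. With
distinct goods, it has the same order as listing the allocation. Here
efficiency is exact, convexity is not used, and the factor $\log M$ is replaced
by a constant under independence.

A long tradition views prices as an economical summary of dispersed information
\citep{Hayek1945,MountReiter1974}. \citet{NisanSegal2006} show that
communication which verifies efficiency must reveal supporting prices, possibly
personalized and nonlinear. Buyers in this paper do not verify efficiency,
which is why less information can suffice. \citet{HMRRV2016} study the excess
demand left by minimal Walrasian prices and the performance of prices computed
from a sample. Their description of minimal prices by chains of indifferent
buyers underlies the upper bound in Proposition~\ref{prop:prices}.

Two special cases have been studied as data structures. Sending selected buyers
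to distinct identical sellers is perfect hashing \citep{FredmanKomlos1984}.
Assortative matching of $N$ distinct one-dimensional types, with rules that
ignore identities, is monotone minimal perfect hashing. Its cost is of order
$N\min\{\log\log\log(L/N),\log N\}$ when $L/N$ is large
\citep{BBPV2009,AFK2023,Kosolobov2024}. The results below cover all
valuations.

Finally, the proofs borrow several ideas. That subgroups inherit efficiency is
the consistency principle surveyed by \citet{Thomson2011}. Treating a new
observation as a member of the sample is the leave-one-out argument of
\citet{HLW1994}. Announcing a position in a shared random list follows
\citet{HJMR2010}. The lower bound starts from the triangular markets of
\citet{KVV1990}; see \citet{Miyazaki2014} for the related bound of $\log N!$
bits of advice in online matching.

\section{Model}

The sellers are $\Sellers=\{1,\ldots,N\}$ and the buyers are
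$\Buyers=\{1,\ldots,M\}$. Each seller has one indivisible good, whose quality
lies in a set $\Qualities$ of size $K\le N$. Parting with a good of quality $q$
costs her $c(q)\in\mathbb R$. Buyer $j$ privately knows her type $\theta_j$,
which lies in a finite set $\Theta$ of size $L$. Write
$\theta=(\theta_j)_{j\in\Buyers}$.

A \emph{bundle} is a vector $y\in\Bundles$, and $|y|$ is the number of goods in
it. Buyer $j$ values $y$ at $v_{\theta_j}(y)\in\mathbb R\cup\{-\infty\}$, where
$v_{\theta_j}(0)=0$. Payoffs are quasilinear. An \emph{environment} specifies
$c$ and $v$, which are common knowledge. It has \emph{unit demand} if values are
finite for single goods and are $-\infty$ for larger bundles. This is the case
studied by \citet{Vaccari2026}.

Sellers display their qualities before buyers choose.
Section~\ref{sec:incentives} shows how to make these labels truthful. Until
then, fix the seller profile, and read all priors as conditional on it. Let
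$n=(n_q)_{q\in\Qualities}$ be the supply vector. An \emph{allocation} is a list
of bundles $x=(x_j)_{j\in\Buyers}$ with $\sum_jx_j\le n$. It is
\emph{efficient} at $\theta$ if it maximizes
\[
        \sum_{j\in\Buyers}\bigl[v_{\theta_j}(x_j)-c\cdot x_j\bigr].
\]

\subsection{Routing rules and routing tallies}

\begin{definition}
A \textbf{routing rule} is a list $f=(f_j)_{j\in\Buyers}$ of functions
$f_j:\Theta\to2^{\Sellers}$. It \textbf{succeeds} at $\theta$ if the sets
$f_j(\theta_j)$ are pairwise disjoint, and giving each buyer $j$ the goods of
the sellers in $f_j(\theta_j)$ is efficient at $\theta$.
\end{definition}

\begin{definition}
A \textbf{routing tally} consists of a finite set of announcements
$\mathcal Z$, a routing rule $f^z$ for each $z\in\mathcal Z$, and a function
$\psi:\Theta^M\to\mathcal Z$. It \textbf{succeeds} at $\theta$ if
$f^{\psi(\theta)}$ does, and it \textbf{fails} otherwise. Its \textbf{length}
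is $\log|\mathcal Z|$. Its \textbf{entropy} under a prior is the entropy of
$\psi(\theta)$.
\end{definition}

A tally is deterministic. Its rules may depend on the environment, the seller
labels, and the prior, but they are fixed before buyers' types are realized.
Thus the announcement is all that a buyer is told about the other buyers.

\section{Analysis}

\subsection{Routing with independent types}

\begin{theorem}\label{thm:independent}
Consider any environment, and let buyers' types be independent, not necessarily
with the same distribution. For every integer $t\ge1$, there is a routing tally
of length at most
\[
        N\log\Bigl(1+\frac{Kt}{N}\Bigr)+10N+\log t
\]
that fails with probability less than $2^{-tN}$. In particular, $11N$ bits
suffice for a failure probability below $2^{-N}$.
\end{theorem}

Three lemmas lead to the theorem. Fix a total order on bundles, and order lists
of bundles lexicographically by buyer index. Let $x^*(\theta)$ be the first
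efficient allocation. For a nonempty group $G\subseteq\Buyers$ with types
$\theta_G$ and a vector $a\in\Bundles$, let $\sigma(G,\theta_G,a)$ be the first
maximizer of
\[
        \sum_{j\in G}v_{\theta_j}(y_j)
        \quad\text{subject to}\quad \sum_{j\in G}y_j=a.
\]
This is the division of $a$ that the group would choose by itself. For the
empty group, $\sigma$ is the empty list. Write
$a_G(\theta)=\sum_{j\in G}x_j^*(\theta)$.

\begin{lemma}\label{lem:consistency}
For every profile $\theta$ and group $G$,
$\;(x^*_j(\theta))_{j\in G}=\sigma(G,\theta_G,a_G(\theta))$.
\end{lemma}

A \emph{panel} $(R,\theta_R,y_R)$ is a group of buyers with a type and a bundle
for each member. A buyer $j\notin R$ can use it to guess her own bundle. She
imagines that the group $R\cup\{j\}$ has received a random stock of goods and
has divided it efficiently.

Formally, fix $\varepsilon\in(0,1)$ and define a probability distribution on
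$\Bundles$ by
\[
        w(a)=(1-\alpha)^K\alpha^{|a|},
        \qquad \alpha=\frac{\varepsilon N}{\varepsilon N+K}.
\]
Draw $a$ from $w$, and let $Y=\sigma(R\cup\{j\},\theta_{R\cup\{j\}},a)$. Buyer
$j$'s \emph{guess} is the distribution
\begin{equation}\label{eq:guess}
        g_j(y\mid\theta_j;R,\theta_R,y_R)
        =\Pr\bigl[Y_j=y\ \big|\ Y_i=y_i\text{ for all }i\in R
        \text{ with }i<j\bigr].
\end{equation}
If the conditioning event has probability zero, she guesses the empty bundle.

\begin{lemma}\label{lem:panel}
Fix any profile $\theta$, and let $x=x^*(\theta)$. For each buyer $j$, let
$R_j$ contain each other buyer independently with probability $\varepsilon$.
Then
\[
        \sum_{j\in\Buyers}
        \E\bigl[-\log g_j(x_j\mid\theta_j;R_j,\theta_{R_j},x_{R_j})\bigr]
        \le N\log\Bigl(1+\frac{K}{\varepsilon N}\Bigr)+N\log e.
\]
\end{lemma}

The sum has one term for each buyer, but its bound does not depend on how many
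buyers there are. No prior has been used so far. Independence enters in the
next lemma, where the real panel is replaced by one drawn from the prior.

\begin{lemma}\label{lem:simulation}
Let $\nu$ be an independent prior and $t\ge1$ an integer. There is a
distribution over routing rules with the following property. The probability
$P(\theta)$ that a rule drawn from it succeeds at $\theta$ is positive on the
support of $\nu$, and
\begin{equation}\label{eq:moment}
        \Bigl(\E_{\nu}\bigl[P(\theta)^{-t/2}\bigr]\Bigr)^{2/t}
        \le 2^{8N}\Bigl(1+\frac{Kt}{N}\Bigr)^{N}.
\end{equation}
\end{lemma}

To see why, divide the buyers at random into two halves, and divide the second
half into $t$ panels. By Lemma~\ref{lem:panel}, these panels guide the first
half well on average. Now hold fixed the types of the first half and a
candidate for its total consumption. Each real panel is then just an
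independent draw from the prior. It is very unlikely that the $t$ real panels
together do much better than fictitious ones. There are at most $2^N$
candidates for total consumption, so this remains true for the actual one.

Theorem~\ref{thm:independent} follows by drawing a list of rules in advance.
The source announces the position of one that succeeds.

\subsection{Correlation and prior-free routing}

The \emph{total correlation} of a prior $\mu$, with marginals $\mu_j$, is
\[
        D(\mu)=\E_\mu\log\frac{\mu(\theta)}{\prod_j\mu_j(\theta_j)}.
\]
It is the sum of the entropies of the individual types minus their joint
entropy. It vanishes exactly when types are independent.

\begin{theorem}\label{thm:correlated}
Consider any environment, any integer $t\ge1$, and any prior $\mu$ with
$D(\mu)\le tN$. Let $b=N\log(1+Kt/N)+10N$. There is a routing tally that
succeeds at every profile and whose entropy under $\mu$ is at most
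$b+\log(1+b)+1$.
\end{theorem}

With independent types, efficient trade can thus be guaranteed with entropy
$O(N)$. The next result shows that the dependence on $t$ in both theorems is
necessary, even with unit demand.

\begin{theorem}\label{thm:lower}
Let $K\le N\le M$, let $t\in\{1,\ldots,N\}$, and put $\tau=Kt/N$. Suppose that
$K=N$ or $\tau\ge2$, and define
\[
        \underline b=
        \begin{cases}
        N(\log t-3), & \text{if }K=N,\\
        N(\log\tau-\log\log\tau-6), & \text{if }K<N.
        \end{cases}
\]
There are a unit-demand environment with at most $N2^t$ buyer types and a seller
profile for which the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item Under some independent prior, every routing tally with failure
probability less than $2^{-tN}$ has length at least $\underline b$.
\item Under some prior with total correlation at most $tN$, every routing tally
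that succeeds with probability one has entropy at least $\underline b$.
\end{enumerate}
\end{theorem}

When $K=N$, the goods are split into blocks of at most $t$, and each block has
a hidden order. The $r$th buyer of a block accepts the goods in position $r$ or
later. Everyone can be served only if she takes the good in position $r$, but
her type does not say which good that is. The announcement must reveal the
entire order. When $K<N$, several hidden orders are placed on the same
qualities, at successively finer scales of value.

Together the results determine the prior-free requirement. Let $\beta(N,M,K,L)$
be the least length of a routing tally that succeeds at every profile, in the
worst case over environments and seller profiles of the given size.

\begin{corollary}\label{cor:priorfree}
Fix $\gamma\ge1$. Suppose that $2\le N\le M\le\gamma N$ and
$N^2\le L\le2^N$. If $K=N$, then
\[
        \beta(N,M,N,L)=N\log\log L+O(N).
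\]
For any $K\le N$ such that $\lambda=(K/N)\log L\ge2$,
\[
        N\log\lambda-N\log\log\lambda-O(N)
        \le\beta(N,M,K,L)\le N\log\lambda+O(N).
\]
The implicit constants depend only on $\gamma$, and the lower bounds hold in
unit-demand environments.
\end{corollary}

The upper bounds cover all valuations. In this range, complementarities
therefore add nothing to the leading term of the worst-case requirement.

\subsection{Information for routing and for prices}

Consider unit demand. A price vector for the qualities in positive supply is
\emph{supporting} if there is an allocation with two properties. Each buyer
receives an option that is best for her at those prices, where not trading is
an option. Moreover, $p_q\ge c(q)$, with equality if some good of quality $q$
is unsold. Supporting vectors exist, and each of them supports every efficient
allocation \citep{ShapleyShubik1971}. A \emph{price tally} is an announcement
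that, together with the seller labels, determines a supporting vector at every
profile.

\begin{proposition}\label{prop:prices}
Every unit-demand environment has a price tally with at most
$\binom{L+K}{K}\binom{2K}{K}$ announcements. If $M\ge N+K$ and $L\ge2K$, some
unit-demand environment and seller profile require $\lfloor L/(2K)\rfloor^K$
announcements. Under these conditions, the worst-case length of a shortest
price tally is $K\log(L/K)+O(K)$.
\end{proposition}

Take $M=2N$ in Corollary~\ref{cor:priorfree}, and let $\lambda$ grow. Prices
need order $\lambda$ bits per good in the worst case, and they may still leave
buyers to collide. Routing needs $(1+o(1))\log\lambda$ bits per good.

\subsection{Incentives to follow the announcement}\label{sec:incentives}

Now let qualities be private, and index them by $0,\ldots,K-1$. Fix a routing
tally for each seller profile. The source observes all qualities and types, and
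trade is organized as follows.

\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=2em]
\item If the routing tally fails at the realized profile, the source closes the
market. Otherwise it announces $\psi(\theta)$ and the sum of the sellers'
quality indices modulo $K$.
\item Each seller displays a label. The market closes unless the labels
reproduce the announced remainder.
\item Buyers simultaneously approach sets of sellers.
\item A seller with label $q$ who has exactly one visitor sells at price
$c(q)$. A seller with several visitors does not sell.
\end{enumerate}

The remainder is the seller side of Vaccari's modular tally. Together with the
closing announcement, it adds at most $\log K+1$ bits.

\begin{proposition}\label{prop:incentives}
Truthful labels and the choices $f_j^{\psi(\theta)}(\theta_j)$ form an ex post
equilibrium. Transfers balance, payoffs are nonnegative, and trade is efficient
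whenever the routing tally succeeds.

With unit demand, the same holds, with truthful bids, if each buyer approaches
at most one seller and step~4 is replaced by a second-price auction with
reserve $c(q)$.
\end{proposition}

\section{Discussion and extensions}

A constant number of bits per good is necessary in
Theorem~\ref{thm:independent}, even if frequent failure is tolerated. Let
$K=N=M$ be even, and group the goods in pairs. For each pair, one buyer accepts
both goods and another accepts only one, chosen by an independent fair coin. A
routing rule succeeds with probability at most $2^{-N/2}$. Success with
probability one half then requires $N/2-1$ bits. The constant eleven has not
been optimized.

The lower bounds do not depend on how contested goods are rationed. In the
markets of Theorem~\ref{thm:lower}, efficiency requires each of $N$ given
buyers to obtain one particular quality. If she can approach only one seller,
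no rationing rule can repair a wrong choice.

Theorems~\ref{thm:independent} and~\ref{thm:correlated} do not use transfers.
They apply to any objective that adds up real-valued terms depending on each
buyer's type and bundle. One example is the sum of the logarithms of positive
utilities. Quasilinearity matters for Proposition~\ref{prop:incentives}. That
proposition gives one equilibrium, in which sellers earn no surplus, and it
does not exclude others.

Two questions remain open. When $K<N$, the bounds in
Corollary~\ref{cor:priorfree} share their leading term but differ by
$N\log\log\lambda+O(N)$. In addition, the proofs use exponentially long lists
of rules. It would be useful to know for which valuations the same lengths can
be achieved in polynomial time.

\section{Conclusion}

A fully informed source can replace a clearing rule with a short announcement.
When buyers' types are independent, a fixed number of bits per good produces
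exact efficiency with high probability, however many buyers there are and
however they value bundles. What makes coordination more demanding is
dependence among types, and its effect on the requirement per good is at most
logarithmic. The bounds rest on one property of efficient allocations: each
group of buyers divides its own goods efficiently. That property holds whether
or not competitive prices exist.

\appendix

\section{Proofs}

\subsection{Routing with independent types}

\begin{proof}[Proof of Lemma~\ref{lem:consistency}]
Let $x=x^*(\theta)$. Its surplus is nonnegative, so every $v_{\theta_j}(x_j)$
is finite. Suppose that $y=\sigma(G,\theta_G,a_G(\theta))$ differs from $x_G$.
Replacing $x_G$ by $y$ preserves feasibility and total cost. If $y$ has a
greater total value than $x_G$, then $x$ is not efficient. Otherwise the values
are equal and $y$ precedes $x_G$. The new allocation is then efficient and
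precedes $x$, contrary to the definition of $x^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:panel}]
For a group $G$ and a member $j$, put
\[
        \ell(j,G)=-\log g_j\bigl(x_j\mid\theta_j;
        G\setminus\{j\},\theta_{G\setminus\{j\}},x_{G\setminus\{j\}}\bigr).
\]
For a fixed nonempty $G$, all these guesses refer to the same random division
$Y=\sigma(G,\theta_G,a)$, with $a$ drawn from $w$. The bundles in $Y$ sum to
$a$. Lemma~\ref{lem:consistency} therefore implies that $Y=x_G$ if and only if
$a=a_G(\theta)$, an event of positive probability. So every $\ell(j,G)$ is
finite, and the chain rule gives
\[
        \sum_{j\in G}\ell(j,G)=-\log w(a_G(\theta))
        =K\log\frac1{1-\alpha}+|a_G(\theta)|\log\frac1\alpha.
\]
For empty $G$, the left side is zero and is at most the right side.

Now let $G$ contain each buyer independently with probability $\varepsilon$.
Conditional on $j\in G$, the set $G\setminus\{j\}$ is distributed as $R_j$.
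Also, $\E|a_G(\theta)|\le\varepsilon N$. Taking expectations,
\[
        \varepsilon\sum_{j\in\Buyers}\E\,\ell(j,R_j\cup\{j\})
        \le K\log\Bigl(1+\frac{\varepsilon N}{K}\Bigr)
        +\varepsilon N\log\Bigl(1+\frac{K}{\varepsilon N}\Bigr).
\]
The first term on the right is at most $\varepsilon N\log e$. Divide by
$\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
Use the guesses \eqref{eq:guess} with $\varepsilon=1/(2t)$, and let
$\Lambda=N\log(1+2Kt/N)+N\log e$ be the bound in Lemma~\ref{lem:panel}. Let
$A=\{a\in\Bundles:a\le n\}$. Then $|A|=\prod_q(n_q+1)\le2^N$.

\medskip\noindent\emph{The random rule.} Draw a routing rule in four steps.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Give each buyer an independent uniform mark in
$\{1,2\}\times\{1,\ldots,t\}$, and call the list of marks $\omega$. For
$h\in\{1,2\}$, let $G_h$ be the set of buyers whose mark begins with $h$. Let
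$R_{h,k}$ be the set with mark $(3-h,k)$. The sets $R_{h,1},\ldots,R_{h,t}$ are
disjoint from one another and from $G_h$.
\item Independently for each $h$, draw $k$ uniformly from $\{1,\ldots,t\}$,
types $\tilde\theta$ for the members of $R_{h,k}$ from their priors, and $a'$
uniformly from $A$. The fictitious panel for $G_h$ is
$(R_{h,k},\tilde\theta,\sigma(R_{h,k},\tilde\theta,a'))$.
\item Independently for each $j\in G_h$ and each of her possible types, draw a
bundle from her guess given that type and this panel.
\item Independently for each buyer and type, choose uniformly a set of sellers
whose goods form that bundle. If there is none, choose the empty set.
\end{enumerate}
None of these steps uses the realized profile.

Fix $\theta$ in the support of $\nu$, and let $x=x^*(\theta)$. Let
$P_0(\theta)$ be the probability that step (c) gives $x_j$ to every buyer $j$
at her type $\theta_j$. Condition on this event. In step (d), reveal the chosen
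sellers of quality $q$ one at a time. If the first $r$ are distinct, the next
differs from them with probability at least $(n_q-r)/n_q$. At most $n_q$ are
chosen, so all are distinct with probability at least
$n_q!/n_q^{n_q}\ge e^{-n_q}$. Choices for different qualities are independent.
Hence
\begin{equation}\label{eq:collision}
        P(\theta)\ge e^{-N}P_0(\theta).
\end{equation}

\medskip\noindent\emph{Scores of panels.} Fix $\omega$, $h$, and $k$, and write
$G=G_h$ and $R=R_{h,k}$. For $a\in A$ and any types $\theta_G,\theta_R$, define
\[
        S_{h,k}(\theta_R;\theta_G,a)=\frac1{|A|}\sum_{a'\in A}\ \prod_{j\in G}
        g_j\bigl(\sigma_j(G,\theta_G,a)\ \big|\
        \theta_j;R,\theta_R,\sigma(R,\theta_R,a')\bigr),
\]
where $\sigma_j$ is buyer $j$'s component and an empty product is one. This is
the probability that a panel with types $\theta_R$ leads $G$ to its own
division of $a$. Let $\overline S_{h,k}(\theta_G,a)$ be its expectation when
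$\theta_R$ is drawn from the prior. By Lemma~\ref{lem:consistency},
\begin{equation}\label{eq:P0}
        P_0(\theta)=\E_\omega\prod_{h=1}^2\Bigl[\frac1t\sum_{k=1}^t
        \overline S_{h,k}\bigl(\theta_{G_h},a_{G_h}(\theta)\bigr)\Bigr].
\end{equation}

Let $S^*_{h,k}=S_{h,k}(\theta_{R_{h,k}};\theta_{G_h},a_{G_h}(\theta))$ be the
score of the real panel. Keep only the term $a'=a_{R_{h,k}}(\theta)$, and apply
Lemma~\ref{lem:consistency} to both groups. With $\ell$ as in the previous
proof,
\[
        \log S^*_{h,k}\ge-N-\sum_{j\in G_h}\ell(j,R_{h,k}\cup\{j\}).
\]
In particular, $S^*_{h,k}>0$. Since $\theta$ is in the support of $\nu$, every
$\overline S_{h,k}$ in \eqref{eq:P0} is positive too. Given $j\in G_h$, the set
$R_{h,k}$ contains each other buyer independently with probability
$\varepsilon$. Lemma~\ref{lem:panel} therefore gives, for each $k$,
\begin{equation}\label{eq:real}
        \E_\omega\sum_{h=1}^2\log S^*_{h,k}\ge-2N-\Lambda.
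\end{equation}

\medskip\noindent\emph{Comparing real and fictitious panels.} Define
\[
        U_{\omega,h}(\theta)=\sum_{a\in A}\ \prod_{k=1}^t
        \frac{S_{h,k}(\theta_{R_{h,k}};\theta_{G_h},a)}
        {\overline S_{h,k}(\theta_{G_h},a)},
        \qquad
        U(\theta)=\frac12\sum_{h=1}^2\E_\omega U_{\omega,h}(\theta),
\]
where a ratio with zero denominator is set to zero. Fix $\omega$, $h$, $a$, and
$\theta_{G_h}$. Under $\nu$, the $t$ ratios are independent, because they
depend on disjoint groups of buyers. Each has mean at most one. It follows that
\begin{equation}\label{eq:U}
        \E_\nu U(\theta)\le|A|\le2^N.
\end{equation}
Keeping only the term $a=a_{G_h}(\theta)$ in $U_{\omega,h}(\theta)$ gives
\[
        \sum_{k=1}^t\log\overline S_{h,k}
        \bigl(\theta_{G_h},a_{G_h}(\theta)\bigr)
        \ge\sum_{k=1}^t\log S^*_{h,k}-\log U_{\omega,h}(\theta).
\]
Apply concavity of the logarithm to the averages over $\omega$ and $k$ in
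\eqref{eq:P0}, and use this inequality. Then use \eqref{eq:real} and concavity
once more:
\[
        \log P_0(\theta)
        \ge\frac1t\,\E_\omega\sum_{h=1}^2
        \Bigl[\sum_{k=1}^t\log S^*_{h,k}-\log U_{\omega,h}(\theta)\Bigr]
        \ge-2N-\Lambda-\frac2t\log U(\theta).
\]
With \eqref{eq:collision}, this says that
$P(\theta)^{-t/2}\le(e^N2^{2N+\Lambda})^{t/2}\,U(\theta)$. By \eqref{eq:U},
\[
        \Bigl(\E_\nu\bigl[P^{-t/2}\bigr]\Bigr)^{2/t}
        \le e^{2N}\,2^{2N}\,2^{2N/t}\Bigl(1+\frac{2Kt}{N}\Bigr)^N
        \le(32e^2)^N\Bigl(1+\frac{Kt}{N}\Bigr)^N.
\]
Since $32e^2<2^8$, this proves \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:independent}]
Let $\nu$ be the prior and $C$ the right side of \eqref{eq:moment}. Put $u=t/2$
and $Z=\lfloor t\,2^{2N}C\rfloor$, so that $Z\ge u\,2^{2N}C$. Draw $Z$ rules
independently from the distribution in Lemma~\ref{lem:simulation}. All of them
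fail at $\theta$ with probability at most $e^{-ZP(\theta)}$. Since
$y^ue^{-y}\le(u/e)^u$ for every $y>0$,
\[
        \E_\nu\,e^{-ZP(\theta)}
        \le\Bigl(\frac{u}{eZ}\Bigr)^u\,\E_\nu\bigl[P^{-u}\bigr]
        \le\Bigl(\frac{uC}{eZ}\Bigr)^u<2^{-tN}.
\]
Hence there is a fixed list of $Z$ rules such that the profiles at which all of
them fail have probability less than $2^{-tN}$. Let $\psi$ name a successful
rule whenever the list contains one. The length is
$\log Z\le\log C+2N+\log t$, as claimed. For $t=1$, this is at most $11N$
because $K\le N$.
\end{proof}

\subsection{Correlation and lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:correlated}]
Apply Lemma~\ref{lem:simulation} to $\nu=\prod_j\mu_j$, whose support contains
that of $\mu$. By Jensen's inequality,
\[
        \E_\mu\log\Bigl[P(\theta)^{-t/2}\,\frac{\nu(\theta)}{\mu(\theta)}\Bigr]
        \le\log\E_\nu\bigl[P^{-t/2}\bigr].
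\]
Rearranging and using \eqref{eq:moment},
\[
        \E_\mu\log\frac1{P(\theta)}
        \le\frac{2D(\mu)}{t}+8N+N\log\Bigl(1+\frac{Kt}{N}\Bigr)\le b.
\]

Draw an infinite sequence of independent rules. For $\theta$ in the support of
$\mu$, let $I(\theta)$ be the position of the first rule that succeeds. Its
mean is $1/P(\theta)$, so the mean of $\log I(\theta)$ is at most
$\log(1/P(\theta))$. We can therefore fix a sequence with $\E_\mu\log I\le b$.
Announce $I(\theta)$ on the support of $\mu$. Give each remaining profile its
own announcement, whose rule sends every buyer to her sellers in an efficient
allocation for that profile. These announcements have probability zero.

The weights $i^{-(1+1/b)}$, for $i=1,2,\ldots$, sum to at most $1+b$. By Gibbs'
inequality, the entropy of $I$ is at most
\[
        (1+1/b)\,\E_\mu\log I+\log(1+b)\le b+1+\log(1+b). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
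All costs are zero. A \emph{block} of size $s$ and depth $d$ has $s$ qualities,
$d$ sellers of each, and $sd$ buyers. The buyers are indexed by pairs $(k,r)$
with $1\le k\le d$ and $1\le r\le s$. The market consists of blocks with
disjoint qualities and $N$ sellers in total. The other $M-N$ buyers have a
single type, which values every good at $-1$.

\medskip\noindent\emph{The profiles.} In each block, choose bijections
$\pi_1,\ldots,\pi_d$ from its qualities to $\{1,\ldots,s\}$, and put
$\eta=1/(2s+1)$. Buyer $(k,r)$ has the type $(\pi_1,\ldots,\pi_{k-1},T)$, where
$T=\{q:\pi_k(q)\ge r\}$. This type values a good of quality $q\in T$ at
\[
        1+\sum_{i<k}\eta^i\pi_i(q),
\]
and values every other good at $-1$. Let $\mathcal H$ be the set of profiles
obtained from all choices of bijections. Different choices give different
profiles, so $|\mathcal H|$ is the product of $(s!)^d$ over the blocks.

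Consider the prices $p_q=\sum_{i=1}^d\eta^i\pi_i(q)$. For every $k\ge0$ we have
$s\sum_{i>k}\eta^i=\eta^k/2$, so $0<p_q\le1/2$. At these prices, a quality
$q\in T$ gives buyer $(k,r)$ the payoff
\[
        1-\sum_{i=k}^d\eta^i\pi_i(q)>0.
\]
The terms with $i>k$ total at most $\eta^k/2$. Her unique best option is
therefore the quality in $T$ with the least value of $\pi_k$, namely
$\pi_k^{-1}(r)$. Buyers outside the blocks strictly prefer not to trade. These
demands exactly exhaust supply.

The surplus of any allocation is at most the sum of the buyers' best payoffs
plus the price of the whole supply. The demands just described attain this
bound. Every efficient allocation must thus give each buyer her best option,
and buyer $(k,r)$ receives quality $\pi_k^{-1}(r)$.

\medskip\noindent\emph{No rule succeeds at two profiles of $\mathcal H$.} Take
two different choices $\pi$ and $\pi'$, and a block in which they differ. Let
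$k$ be least with $\pi_k\ne\pi'_k$, and let $r$ be least with
$\pi_k^{-1}(r)\ne(\pi'_k)^{-1}(r)$. Buyer $(k,r)$ has the same type at both
profiles, so a rule sends her to the same sellers. But efficiency requires her
to receive different qualities.

\medskip\noindent\emph{The priors.} Across $\mathcal H$, a buyer in a block
takes at most $(s!)^{d-1}(2^s-1)$ types. Suppose that this number is below
$2^t$ in every block. There are then at most $N(2^t-1)+1\le N2^t$ types in all.

For (i), let each buyer's type be independent and uniform over the types she
takes in $\mathcal H$. Every profile in $\mathcal H$ has probability at least
$2^{-tN}$. A tally with a smaller failure probability succeeds throughout
$\mathcal H$, and so has at least $|\mathcal H|$ announcements.

For (ii), use the uniform prior on $\mathcal H$. Its total correlation is at
most the sum of the marginal entropies, which is at most $tN$. A tally that
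succeeds with probability one is one-to-one on $\mathcal H$, so its entropy is
$\log|\mathcal H|$.

It remains to choose blocks that satisfy the bound on types and give
$\log|\mathcal H|\ge\underline b$.

\medskip\noindent\emph{The case $K=N$.} Use $J=\lceil N/t\rceil\le2N/t$ blocks
of depth one, with sizes $s_1,\ldots,s_J\le t$ that sum to $N$. The bound on
types holds. By $s!\ge(s/e)^s$ and convexity of $s\log s$,
\[
        \log|\mathcal H|\ge\sum_{i=1}^Js_i\log\frac{s_i}{e}
        \ge N\log\frac{N}{eJ}\ge N\log\frac{t}{2e}\ge N(\log t-3).
\]

\medskip\noindent\emph{The case $K<N$.} Put
$s=\lfloor\tau/(3\log\tau)\rfloor$. If $s<2$, then $\underline b<0$ and there
is nothing to prove. Otherwise $s\ge\tau/(6\log\tau)$ and $s\log s\le\tau/3$.
Since $t\le N$, we also have $K\ge\tau\ge3s$.

Use $J=\lfloor(K-1)/s\rfloor\ge K/(2s)$ blocks of size $s$. Choose their depths
as equal as possible, with sum $\lfloor N/s\rfloor\ge J$. Each depth satisfies
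$d\le2N/K+1\le3N/K$. Hence
\[
        (s!)^{d-1}(2^s-1)<s^{sd}\le2^{(3N/K)(\tau/3)}=2^t.
\]
Fewer than $s$ sellers remain, and at least one quality is unused. Put any
remaining sellers in a block of size one, whose buyers have one type each.
Since $s\log s\le N$,
\[
\begin{aligned}
        \log|\mathcal H|=\lfloor N/s\rfloor\log s!
        &\ge(N-s)\log s-N\log e\\
        &\ge N\Bigl(\log\frac{\tau}{6\log\tau}-1-\log e\Bigr)
        \ge\underline b.
\end{aligned}
\]
The last step uses $\log6+1+\log e<6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:priorfree}]
For the upper bounds, apply Theorem~\ref{thm:independent} to the uniform prior
on $\Theta^M$, with $t=\lceil(M/N)\log L\rceil$. Each profile has probability
$L^{-M}\ge2^{-tN}$, so the tally fails at none. Since
$t\le(\gamma+1)\log L\le(\gamma+1)N$, its length is at most
$N\log\lambda+O(N)$. When $K=N$, we have $\lambda=\log L\ge2$.

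For the lower bounds, take $t=\lfloor\log(L/N)\rfloor$. Since
$L/N\ge\sqrt L\ge2$, we have $t\ge1$ and $\frac14\log L\le t\le\log L\le N$.
Thus $\lambda/4\le\tau\le\lambda$ and $N2^t\le L$. If $\tau<2$, then
$\lambda<8$ and the bounds are trivial. Otherwise apply
Theorem~\ref{thm:lower}(i), adding unused types until there are $L$.
\end{proof}

\subsection{Prices and incentives}

\begin{proof}[Proof of Proposition~\ref{prop:prices}]
Consider only qualities in positive supply. Let $0$ denote no trade, with value
and price zero. Fix an efficient allocation, and let $o_j$ be buyer $j$'s
option in it. Every supporting vector satisfies
\begin{equation}\label{eq:paths}
        p_q\ge c(q),\qquad
        p_q\ge p_{o_j}+v_{\theta_j}(q)-v_{\theta_j}(o_j)
\end{equation}
for every quality $q$ and buyer $j$. View these inequalities as arcs into $q$,
from $0$ and from $o_j$, with lengths $c(q)$ and
$v_{\theta_j}(q)-v_{\theta_j}(o_j)$. The system has a solution, so there is no
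cycle of positive length. Its least solution $\underline p$ is given by longest
paths from $0$, and these can be chosen to form a tree with at most $K$ arcs.

The other requirements on supporting prices are upper bounds:
$p_{o_j}\le v_{\theta_j}(o_j)$, and $p_q\le c(q)$ if a good of quality $q$ is
unsold. Since $\underline p$ lies below a supporting vector, it meets them.
Hence $\underline p$ is supporting.

Let $G$ be the set of at most $K$ buyers whose inequalities appear in the tree.
Announce the multiset of their types and the multiset of the qualities they
receive. There are at most $\binom{L+K}{K}\binom{2K}{K}$ such announcements.

To recover $\underline p$, choose any value-maximizing assignment of exactly
these goods to these types. Consider the set of vectors $p\ge c$ at which every
member's assigned option is a best option for her. This set is the same for all
maximizing assignments. Indeed, they all give the same total payoff at $p$, so
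if one gives every member her best payoff, then all do. The original assignment
within $G$ is maximizing, by efficiency. The set therefore contains
$\underline p$, and each of its elements satisfies the inequalities in the
tree. Thus $\underline p$ is its least element, and the announcement determines
it.

For the lower bound, let costs be zero and let $n_q\ge1$ for every $q$. Put
$J=\lfloor L/(2K)\rfloor$. For $1\le r\le2J$, type $(q,r)$ values quality $q$
at $r$ and other qualities at $-1$. Given $(r_q)_q\in\{1,\ldots,J\}^K$, let
$n_q$ buyers have type $(q,2r_q)$. Give the other $M-N\ge K$ buyers types of
the form $(q,2r_q-1)$, with at least one for each $q$. Efficiency serves exactly
the first group, so supporting prices satisfy $2r_q-1\le p_q\le2r_q$. No vector
supports two of these $J^K$ profiles.

The last claim follows from $J\ge L/(4K)$, $\binom{2K}{K}\le4^K$, and
$\binom{L+K}{K}\le(e(1+L/K))^K$.
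\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:incentives}]
If the source closes the market, all payoffs are zero. Otherwise the prescribed
strategies produce an efficient allocation $x$, and each payment goes from a
buyer to a seller.

A seller receives zero. If she alone changes her label, the sum of indices
changes by a nonzero amount smaller than $K$ in absolute value. The market
closes, and she again receives zero.

Buyer $j$ receives $u_j=v_{\theta_j}(x_j)-c\cdot x_j$. After a deviation, she
obtains a bundle $y$ of goods that no other buyer approaches, and she pays
$c\cdot y$. The allocation $(y,x_{-j})$ is feasible, so efficiency of $x$ gives
$v_{\theta_j}(y)-c\cdot y\le u_j$. Taking $y=0$ shows that $u_j\ge0$.

With unit demand and auctions, the same argument covers deviations to a seller
whom nobody else approaches. Suppose that $j$ approaches the seller of a good
of quality $q$ assigned to another buyer $i$. If she loses, she receives zero.
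If she wins, she pays at least $v_{\theta_i}(q)$. It is feasible to give this
good to $j$, leave $i$ without a good, and leave any good assigned to $j$
unsold. Since that cannot raise surplus,
$v_{\theta_j}(q)-v_{\theta_i}(q)\le u_j$. She does not gain.
\end{proof}

\end{document}
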